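\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\e{\mathrm{e}}
\newcommand\la{\lambda}
\newcommand\TT{\mathcal{T}}
\newcommand\XX{\mathcal{X}}
\newcommand\ba{\bar a}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title[Closed Forms under Liquidity Freezes]{Closed-Form Solvability of Logarithmic Consumption-Investment Problems with Liquidity Freezes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider a log-utility agent in a Black-Scholes market that occasionally freezes. During a freeze she consumes from cash, and her stock grows at a deterministic rate $\alpha$ no larger than the interest rate $r$. For exponential freeze durations and infinite horizon, Ludkovski and Min solved the case $\alpha=r$. In that setting we construct the optimal strategy for every $\alpha\le r$. We prove that it has a closed form, explicit or implicit, in the Liouvillian sense if and only if $r-\alpha$ is zero or equals the discount rate plus the rate at which freezes end. In the second case the solution is confluent hypergeometric. For $\alpha=r$ we also solve the problem by quadratures for every distribution of the freeze duration and every horizon, finite or infinite.
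\end{abstract}
\maketitle

\section{Introduction}
The consumption rule of \cite{Merton} presumes that stock can be turned into cash at any moment. Exchange closures and suspended redemptions break this link. An investor caught by such an event must live on her cash for an unknown length of time, while assets that she cannot sell may be losing value.

Several models address this risk. \cite{DKS} maximize utility of terminal wealth when trading can be interrupted. \cite{PT} allow consumption and restrict trading to Poisson dates, and \cite{CGPT} characterize optimal consumption between these dates by an Euler-Lagrange equation. \cite{GGP} let the trading intensity switch between regimes. They obtain a viscosity characterization and, for power utility, regularity and optimal feedback controls. \cite{APW} find that uncertainty about the length of a non-trading period is a main source of its cost, and \cite{BYZ} study an asset that is sold at a non-exponential random time. These works mainly describe the solution through differential equations and numerics.

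Our starting point is \cite{LM}, LM hereafter. Their market freezes at rate $\la_{01}$ and reopens at rate $\la_{10}$, and utility is discounted at rate $\rho$. Their Theorem~1 gives a formula for the infinite-horizon logarithmic problem when the growth rate $\alpha$ of the frozen stock equals $r$. The model allows any $\alpha\le r$. For $\alpha<r$, LM note that the equation does not separate and assert that there is no closed form. On finite horizon they arrive at a nonlinear partial differential equation, which they solve numerically.

Keeping logarithmic utility, we strengthen their theorem in three ways.

First, in the setting of LM, Theorem~\ref{thm:all} constructs the solution for every $\alpha\le r$ as the common limit of increasing and decreasing sequences of iterated integrals. It also gives an explicit threshold for the stock fraction below which a long freeze does not lead to a cash crunch.

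Second, in the same setting, Theorem~\ref{thm:closed} shows that a closed form exists exactly when
\[
\alpha=r\qquad\text{or}\qquad\alpha=r-\rho-\la_{10}.
\]
Here a closed form is any Liouvillian relation, so implicit formulas and unevaluated integrals are allowed. The assertion of LM thus fails at one value of $\alpha<r$, where we give the solution, and is proved at all the others.

Third, for $\alpha=r$, Theorem~\ref{thm:gen} removes the assumptions of exponential durations and infinite horizon. In particular, it solves the finite-horizon equation of LM.

The idea of isolating a deterministic control problem for the time without trading is due to \cite{PT}. The impossibility proof rests on a theorem of \cite{Singer} and on Darboux's method of invariant curves; see \cite{Chr}. We apply these to the Euler equations, which turn out to be a Lotka-Volterra system. Liouvillian integrability of such systems has been classified by \cite{MO} and \cite{CGL}, and \cite{IL} follow a similar route for a problem in relativity. We claim no novelty for that technique. For our family it admits a short direct argument, which we give in full.

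Section~\ref{sec:model} describes the market and reduces the problem to a single freeze. Section~\ref{sec:log} treats general $\alpha\le r$, and Section~\ref{sec:closed} determines the closed forms. Section~\ref{sec:gen} turns to general durations and horizons, and Section~\ref{sec:end} lists what remains open. Two technical proofs are in the Appendix.

\section{Market with Liquidity Freezes}\label{sec:model}
The regime $M_t$ alternates between $0$ (liquid) and $1$ (frozen). Liquid periods are exponential with rate $\la_{01}>0$. The freeze durations $D_1,D_2,\ldots$ take values in $(0,\infty)$ and have a common survival function $\bar F(t)=\PP(D_1>t)$. All these periods and a Brownian motion $W$ are independent. Let $\tau_n$ be the onset of the $n$-th freeze and let $N$ count the onsets.

In the liquid regime the stock follows $dS=S(\mu\,dt+\sigma\,dW)$ with $\sigma>0$. At each $\tau_n$ it loses a fraction $L\in[0,1)$ of its value, and during a freeze $dS=\alpha S\,dt$. Cash earns the rate $r$. Throughout,
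\[
k\triangleq r-\alpha\ge0 .
\]

\subsection{Wealth Dynamics}
The stock fraction $\pi_t\in[0,1]$ and the consumption rate $c_t>0$ are predictable for the filtration of $(W,M)$. With $q_t=c_t/X_t$, wealth obeys
\[
\frac{dX_t}{X_{t-}}=(r-q_t)\,dt+1_{\{M_{t-}=0\}}\pi_t\{(\mu-r)\,dt+\sigma\,dW_t-L\,dN_t\}-1_{\{M_{t-}=1\}}k\pi_t\,dt .
\]
No shares are traded during a freeze, so there
\begin{equation}\label{eq:pi}
\dot\pi_t=\pi_t\{q_t-k(1-\pi_t)\},\qquad \pi_{\tau_n+}=g(\pi_{\tau_n}),\qquad g(\pi)\triangleq\frac{\pi(1-L)}{1-\pi L}.
\end{equation}
The requirement $\pi_t\le1$ says that cash stays nonnegative.

Fix $\rho>0$ and a horizon $T\in(0,\infty]$. A strategy as above is admissible if $X>0$ on $[0,T)$ and $\E\int_0^T\e^{-\rho t}|\log c_t|\,dt<\infty$. The agent maximizes $\E\int_0^T\e^{-\rho t}\log c_t\,dt$. We write $V^0(x)$ for the value when $X_0=x$ and $M_0=0$. We write $V^1(\pi,x)$ for the value when a freeze has just begun and the stock fraction is $\pi<1$.

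\subsection{The Cost of a Freeze}
Put
\[
A(t)=\int_t^T\e^{-\rho(u-t)}du,\qquad G(t)=\e^{-\rho t}\bar F(t),\qquad \psi(u)=u-1-\log u\ge0,
\]
and $I_s=\{t\in[0,T-s):\bar F(t)>0\}$. The cost of a freeze that begins at time $s$ with stock fraction $p$ is
\begin{equation}\label{eq:C}
C(s,p)\triangleq\inf_q\int_{I_s}G(t)\bigl\{\psi(A(s+t)q_t)+kA(s+t)\pi_t\bigr\}\,dt .
\end{equation}
The infimum is over deterministic, locally integrable $q>0$ for which the differential equation in \eqref{eq:pi}, started at $\pi_0=p$, keeps $\pi_t\le1$ on $I_s$. Note that $C(s,0)=0$ and $C(s,1)=\infty$. Finally, let
\begin{gather}
R(\pi)=(\mu-r)\pi-\tfrac12\sigma^2\pi^2+\la_{01}\log(1-\pi L),\notag\\
\zeta(s)=\sup_{\pi\in[0,1]}\bigl\{A(s)R(\pi)-\la_{01}C(s,g(\pi))\bigr\},\label{eq:zeta}\\
V^c(x)=A(0)\log x+\int_0^T\e^{-\rho t}\{rA(t)-1-\log A(t)\}\,dt .\notag
\end{gather}
The next result, proved in the Appendix, serves as our verification theorem.

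\begin{prop}\label{prop:ver}
Suppose that the infimum in \eqref{eq:C} is finite and attained for $p<1$ by a control $q^{s,p}_t$ that is Borel in $(s,p,t)$. Suppose also that the supremum in \eqref{eq:zeta} is attained at a Borel function $\pi^*(s)<1$. Then
\begin{align*}
V^0(x)&=V^c(x)+\int_0^T\e^{-\rho s}\PP(M_s=0\mid M_0=0)\,\zeta(s)\,ds,\\
V^1(\pi,x)&=V^c(x)-C(0,\pi)+\int_0^T\e^{-\rho s}\PP(M_s=0\mid M_0=1)\,\zeta(s)\,ds.
\end{align*}
It is optimal to hold the fraction $\pi^*(t)$ and consume $X_t/A(t)$ in the liquid regime, and to use $q^{s,p}$ in a freeze that begins at $(s,p)$.
\end{prop}

\section{Log Utility on Infinite Horizon}\label{sec:log}
In this section and the next we work in the setting of LM, namely $T=\infty$ and $\bar F(t)=\e^{-\la_{10}t}$ with $\la_{10}>0$. Then $A\equiv1/\rho$, and $C$ and $\zeta$ do not depend on $s$. Set
\[
\beta=\rho+\la_{10},\qquad a=\la_{10}/\rho,\qquad \ba=1+a=\beta/\rho .
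\]
For $p\in(0,1)$ and measurable $w:[0,\infty)\to[1/\beta,1/\rho]$, define
\begin{equation}\label{eq:T}
\pi^w_t=\frac{p}{p+(1-p)\exp\bigl(kt-\int_0^t ds/w_s\bigr)},\qquad
(\TT_pw)_t=\int_0^\infty\e^{-\beta s}\{1+a(1-\pi^w_{t+s})\}\,ds .
\end{equation}
One should think of $w_t$ as cash divided by the rate of consumption.

\begin{thm}\label{thm:all}
Let $T=\infty$, let the durations be exponential, and let $\alpha\le r$.

\emph{(i)} The map $\TT_p$ has exactly one fixed point $w^p$. Its iterates increase to $w^p$ from the constant $1/\beta$ and decrease to $w^p$ from the constant $1/\rho$. The function $v(p)\triangleq w^p_0$ is continuous and strictly decreasing, with $v(0)\triangleq v(0+)=1/\rho$ and $v(1-)=1/\beta$. It is nondecreasing in $k$.

\emph{(ii)} The cost of a freeze is
\begin{equation}\label{eq:Cv}
C(\pi)=\frac1\beta\Bigl\{\log\frac{\rho\,v(\pi)}{1-\pi}+k\Bigl(\frac1\rho-v(\pi)\Bigr)\Bigr\},
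\end{equation}
and the value functions are $V^0(x)=\rho^{-1}\log x+b$ and $V^1(\pi,x)=\rho^{-1}\log x+h(\pi)$, where
\[
b=\frac{r/\rho-1+\log\rho}{\rho}+\frac{\beta\,\zeta}{\rho(\beta+\la_{01})},\qquad
h(\pi)=\frac{r/\rho-1+\log\rho+\la_{10}b}{\beta}-C(\pi).
\]
The supremum in \eqref{eq:zeta} is attained at some $\pi^*<1$. It is optimal to hold the fraction $\pi^*$ and consume $\rho x$ in the liquid regime, and to consume $q(\pi)x$ during a freeze, where
\[
q(\pi)\triangleq(1-\pi)/v(\pi).
\]

\emph{(iii)} Let
\[
\bar\pi=0\ \text{ if }k\le\rho,\qquad \bar\pi=\frac{\beta(k-\rho)}{k\la_{10}}\ \text{ if }\rho<k<\beta,\qquad \bar\pi=1\ \text{ if }k\ge\beta.
\]
If a freeze begins at $p\in(0,1)$ and persists, the optimal stock fraction increases to $1$ when $p>\bar\pi$, decreases to $0$ when $p<\bar\pi$, and is constant when $p=\bar\pi$.
\end{thm}

Whatever the value of $\alpha\le r$, the frozen agent spends her cash at a proportional rate between $\rho$ and $\rho+\la_{10}$. For $\alpha=r$ a long freeze drives any positive stock fraction to one, which is the cash crunch of LM. Part (iii) shows that this can fail once $k>\rho$. For example, $\rho=r=0.05$, $\la_{10}=2$ and $\alpha=-0.05$ give $\bar\pi=0.5125$.

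\begin{proof}
\emph{Step 1: existence.} The map $\TT_p$ takes values strictly between $1/\beta$ and $\ba/\beta=1/\rho$. It is nondecreasing in $w$ and $k$, and strictly decreasing in $p$. The two sequences of iterates are therefore monotone, and their limits are fixed points by dominated convergence. For any fixed point $w$, differentiating \eqref{eq:T} shows that $\pi=\pi^w$ and $w$ solve
\begin{equation}\label{eq:ode}
\dot\pi=\pi(1-\pi)(1/w-k),\qquad \dot w=\beta w-1-a(1-\pi).
\end{equation}
In particular, $q^*=(1-\pi)/w$ is feasible in \eqref{eq:C}.

To compute its cost, let $\Phi_t$ be the right side of \eqref{eq:Cv} with $(\pi_t,w_t)$ in place of $(\pi,v(\pi))$. By \eqref{eq:ode}, $\dot\Phi=(1-kw)(1-q^*/\rho)$, and hence
\[
\beta\Phi-\dot\Phi=\psi(q^*/\rho)+k\pi/\rho .
\]
Since $1-\pi_t\ge(1-p)\e^{-\beta t}$, we have $\e^{-\beta t}\Phi_t\to0$. So the cost of $q^*$ is $\Phi_0$.

\emph{Step 2: optimality and uniqueness.} Let $q$ be any feasible control of finite cost, with stock fraction $\pi$. Define discounted wealth by $\dot x=-(q+k\pi)x$ and $x_0=1$. Put $y=(1-\pi)x$ and $c=qx$. Then
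\[
\dot y=-c,\qquad y\ge0,\qquad x_t=y_t+p\e^{-kt},\qquad p\e^{-kt}\le x_t\le1 .
\]
Integration by parts gives
\begin{equation}\label{eq:parts}
\int_0^t\e^{-\beta s}\Bigl\{\psi\Bigl(\frac q\rho\Bigr)+\frac{k\pi}\rho\Bigr\}ds
=\int_0^t\e^{-\beta s}\{\log\rho-1-\log c-a\log x\}\,ds-\frac{\e^{-\beta t}}\rho\log x_t ,
\end{equation}
and the last term tends to zero.

Use stars for the quantities belonging to $q^*$, so that $w=y^*/c^*$. The function $Z_t=\e^{-\beta t}/c^*_t=\e^{-\beta t}w_t/y^*_t$ satisfies $\dot Z=-a\e^{-\beta t}/x^*$ by \eqref{eq:ode}. Since $\log(x/x^*)\le(y-y^*)/x^*$,
\begin{align*}
\int_0^t\e^{-\beta s}\Bigl\{\log\frac c{c^*}+\psi\Bigl(\frac c{c^*}\Bigr)+a\log\frac x{x^*}\Bigr\}ds
&\le\int_0^t\{Z(c-c^*)+\dot Z(y^*-y)\}\,ds\\
&=Z_t(y^*_t-y_t)\le\e^{-\beta t}/\rho .
\end{align*}
By \eqref{eq:parts}, the cost of $q$ exceeds that of $q^*$ by at least $\int_0^\infty\e^{-\beta s}\psi(c/c^*)\,ds$. Thus $q^*$ is optimal and $c^*$ is the only optimal consumption path. This determines $w=y^*/c^*$, so the fixed point is unique and \eqref{eq:Cv} holds.

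\emph{Step 3: the feedback rule.} The monotonicity of $v$ in $p$ and $k$ follows from that of $\TT_p$. If $p_n\to p\in(0,1)$ monotonically, then $w^{p_n}$ converges monotonically to a fixed point of $\TT_p$. Hence $v$ is continuous. As $p\to0$ or $p\to1$, $\pi^w_t$ tends to $0$ or $1$ for each $t$, uniformly in $w$. This gives the two limits of $v$ and proves (i).

The shifted function $w^p_{t+\cdot}$ is a fixed point of $\TT_{\pi_t}$. Therefore $w^p_t=v(\pi_t)$, and
\[
\dot\pi=\pi(1-\pi)(1/v(\pi)-k).
\]
The function $1/v$ increases strictly from $\rho$ to $\beta$. If $\rho<k<\beta$, the constant $1/k$ is a fixed point of $\TT_{\bar\pi}$, so $1/v(\bar\pi)=k$. In all cases $1/v(\pi)-k$ has the sign of $\pi-\bar\pi$ on $(0,1)$, which proves (iii).

By \eqref{eq:Cv}, $C$ is continuous on $[0,1)$ and $C(1-)=\infty$. So \eqref{eq:zeta} has a maximizer $\pi^*<1$, and Proposition~\ref{prop:ver} applies. The integral $\int_0^\infty\e^{-\rho s}\PP(M_s=0)\,ds$ equals $\beta/(\rho(\beta+\la_{01}))$ if $M_0=0$, and $\la_{10}/\beta$ times that if $M_0=1$. This yields (ii).
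\end{proof}

\section{Closed-Form Solutions}\label{sec:closed}
A function on a connected open subset of $\mathbb C^2$ is \emph{Liouvillian} if it lies in a field of meromorphic functions obtained from the rational functions in finitely many steps. Each step adjoins an algebraic function, a primitive of a closed one-form, or the exponential of such a primitive, over the preceding field.

We say that the problem has a \emph{closed form} on an open subinterval of $(0,1)$ if some nonzero Liouvillian function, analytic near the graph of $q(\cdot)$ over that interval, vanishes on this graph. This covers explicit, implicit and integral formulas for $q$. It also covers such formulas for $h$, after shrinking the interval. Indeed, \eqref{eq:Cv} with $v=(1-\pi)/q$ is an elementary change of variables from $(\pi,q)$ to $(\pi,h)$, and it is locally invertible where $kv\ne1$.

\begin{thm}\label{thm:closed}
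Let $T=\infty$, let the durations be exponential, and let $\alpha\le r$.

\emph{(i)} If $\alpha=r$, then $q(\pi)=\rho(1-\pi^{1+\la_{10}/\rho})$.

\emph{(ii)} If $\alpha=r-\rho-\la_{10}$, the graph of $q$ over $(0,1)$ is the curve
\begin{equation}\label{eq:kummer}
\pi=sH(s),\qquad q=\frac\beta aH(s),\qquad H(s)\triangleq\int_0^1u^{1/a}\e^{-s(1-u)}du,\qquad 0<s<\infty,
\end{equation}
and this is a closed form.

\emph{(iii)} For every other $\alpha<r$, there is no closed form on any subinterval of $(0,1)$.
\end{thm}

Part (i) is the formula of LM. In part (ii), $q=\rho\cdot{}_1F_1(1;2+\rho/\la_{10};-s)$ in terms of Kummer's function. By Theorem~\ref{thm:all}(i), for $r-\rho-\la_{10}<\alpha<r$ the optimal consumption rule lies between these two closed forms.

We begin by rewriting \eqref{eq:ode} in terms of $q=(1-\pi)/w$:
\begin{equation}\label{eq:lv}
\dot\pi=\pi(k\pi+q-k),\qquad \dot q=q(k\pi+\ba q-\beta).
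\end{equation}
By Theorem~\ref{thm:all}(iii), near any $\pi\ne\bar\pi$ the graph of $q$ is an arc of an orbit of \eqref{eq:lv} on which $\dot\pi\ne0$.

\subsection{The Two Solvable Cases}
\begin{proof}[Proof of Theorem~\ref{thm:closed}(i) and (ii)]
For $k=0$, \eqref{eq:lv} gives $\pi q'(\pi)=\ba q-\beta$. The condition $q(1-)=0$ then gives (i).

For $k=\beta$, put $s=\beta\pi/(aq)$. Then $\dot s=-aqs<0$, and along an optimal path
\[
as\,\frac{dq}{ds}+(\ba+as)q=\beta,\qquad\text{that is,}\qquad
\frac{d}{ds}\bigl(s^{1+1/a}\e^sq\bigr)=\frac\beta a\,s^{1/a}\e^s .
\]
Here $\bar\pi=1$, so $\pi\to0$, $q\to\rho$ and $s\to0$ as $t\to\infty$. Integrating from $s=0$ gives \eqref{eq:kummer}. Integration by parts shows that
\[
sH(s)=1-\frac1a\int_0^1u^{1/a-1}\e^{-s(1-u)}du,
\]
which increases strictly from $0$ to $1$. So \eqref{eq:kummer} parametrizes the whole graph. Finally, $H(s)=s^{-1-1/a}\e^{-s}\int_0^su^{1/a}\e^u\,du$, so $aq-\beta H(\beta\pi/(aq))$ is a nonzero Liouvillian function that vanishes on the graph.
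\end{proof}

\subsection{Connection with Lotka-Volterra Systems}
From now on let $\kappa=k/\beta$ satisfy $\kappa>0$ and $\kappa\ne1$. In the variables $\xi=\kappa\pi$ and $\eta=q/\beta$, and with time rescaled by $\beta$, the system \eqref{eq:lv} is the flow of
\[
\XX=\xi(\xi+\eta-\kappa)\,\partial_\xi+\eta(\xi+\ba\eta-1)\,\partial_\eta .
\]
Both expressions in parentheses vanish at the point
\[
P=\Bigl(\frac{\kappa\ba-1}{a},\ \frac{1-\kappa}{a}\Bigr).
\]
We use the following published result.

\begin{prop}[\cite{Singer}]\label{prop:singer}
Let $(\xi(t),\eta(t))$ be an analytic integral curve of a planar polynomial vector field $\XX$. Suppose that a nonzero Liouvillian function, analytic near the curve, vanishes on it. Then either $\xi(t)$ and $\eta(t)$ are algebraically dependent over $\mathbb C$, or $\XX$ has an integrating factor $\exp\int\omega$, where $\omega$ is a closed rational one-form. In the latter case $\omega(\XX)=-\operatorname{div}\XX$.
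\end{prop}

We shall exclude both alternatives. Call a nonzero polynomial $f$ \emph{invariant} if $\XX f=Jf$ for a polynomial $J$, its \emph{cofactor}. The next lemma collects standard local facts; the Appendix contains a proof.

\begin{lemma}\label{lem:local}
Let $\XX$ vanish at a point $P_0$, with real eigenvalues $\nu_1<\nu_2$ and $\nu_2>0$. Let $f$ be a square-free invariant polynomial with cofactor $J$.

\emph{(a)} $J(P_0)=\epsilon\nu_1+n\nu_2$ for some $\epsilon\in\{0,1\}$ and some integer $n\ge0$.

\emph{(b)} If $\nu_1\le0$, then in suitable formal coordinates $(u,w)$ at $P_0$, $f$ is a unit times $u^\epsilon w^{\epsilon'}$ with $\epsilon,\epsilon'\in\{0,1\}$. Moreover $J(P_0)=\epsilon\nu_1+\epsilon'\nu_2$.
\end{lemma}

\begin{lemma}\label{lem:curves}
For $a>0$, $\kappa>0$ and $\kappa\ne1$, the only irreducible invariant polynomials of $\XX$ are the constant multiples of $\xi$ and $\eta$.
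\end{lemma}

\begin{proof}
\emph{Step 1: the cofactor.} Let $f$ be any invariant polynomial, of degree $d$ and with top homogeneous part $f_d$. Its cofactor has the form $J=j_0+j_1\xi+j_2\eta$. The quadratic part of $\XX$ is $(\xi+\eta)(\xi\partial_\xi+\eta\partial_\eta)+a\eta^2\partial_\eta$. Hence $\phi(\eta)=f_d(1,\eta)$ satisfies
\[
a\eta^2\phi'=\{j_1-d+(j_2-d)\eta\}\phi .
\]
The lowest power of $\eta$ forces $j_1=d$, and then $\phi$ is a monomial. Up to a constant factor,
\begin{equation}\label{eq:top}
j_1=\deg f=d,\qquad f_d=\xi^{d-i}\eta^i,\qquad j_2=d+ai .
\end{equation}

Now suppose that $f$ is irreducible and not a multiple of $\xi$ or $\eta$. On the axis $\eta=0$ we have $\xi(\xi-\kappa)\partial_\xi f=(j_0+d\xi)f$. So the nonzero polynomial $f(\xi,0)$ has degree $d$ and no roots other than $0$ and $\kappa$. Thus $i=0$, and for an integer $m\in[0,d]$,
\[
f(\xi,0)=\xi^{d-m}(\xi-\kappa)^m,\qquad J=d\cdot(\xi+\eta-\kappa)+\kappa m,\qquad J(P)=\kappa m .
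\]
If $m=0$, then $\xi^d$ has the same cofactor as $f$. The nonzero polynomial $f-\xi^d$ would then be invariant with $j_1=d$ and degree less than $d$, contrary to \eqref{eq:top}. Hence $m\ge1$.

The Jacobian of $\XX$ at $P$ has trace $1$ and characteristic polynomial
\[
\chi(\nu)=\nu^2-\nu+(\kappa\ba-1)(1-\kappa)/a .
\]
Since $\chi(\kappa)=-(1-\kappa)^2/a<0$, its eigenvalues are real, and
\begin{equation}\label{eq:between}
\nu_1<\kappa<\nu_2,\qquad\nu_1+\nu_2=1 .
\end{equation}

\emph{Step 2: the case $\kappa<1$.} At the singular point $(\kappa,0)$ the eigenvalues are $\kappa-1<0$ and $\kappa$. Apply Lemma~\ref{lem:local}(b) there to $\eta f$. Both factors vanish at this point, so up to units they are the two coordinates. Hence $m=1$ and $J(P)=\kappa$.

If $\nu_1>0$, Lemma~\ref{lem:local}(a) at $P$ gives $\kappa\le\nu_1$ or $\kappa\ge\nu_2$. If $\nu_1\le0$, Lemma~\ref{lem:local}(b) gives $\kappa\in\{0,\nu_1,\nu_2,1\}$. Both are impossible by \eqref{eq:between} and $0<\kappa<1$.

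\emph{Step 3: the case $\kappa>1$.} Now $\chi(0)<0$, so $\nu_1<0$ and $\kappa m\in\{0,\nu_1,\nu_2,1\}$. As $\kappa m>1$, we get $\kappa m=\nu_2$, and \eqref{eq:between} gives $m\ge2$. The equation $\chi(\kappa m)=0$ becomes
\begin{equation}\label{eq:small}
\frac{a\kappa m}{\kappa\ba-1}=\frac{\kappa-1}{\kappa m-1}<1 .
\end{equation}
On the axis $\xi=0$ we have $\eta(\ba\eta-1)\partial_\eta f=\{d\eta-\kappa(d-m)\}f$. So the nonzero polynomial $f(0,\eta)$ has degree $d/\ba$ and vanishes at $0$ to order $\kappa(d-m)$. In particular $d/\ba$ is an integer and $\kappa(d-m)\le d/\ba$. The latter inequality says that $d/\ba\le\kappa m/(\kappa\ba-1)$. By \eqref{eq:small}, the positive integer $d-d/\ba=ad/\ba$ is then smaller than $1$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:factor}
For $a>0$, $\kappa>0$ and $\kappa\ne1$, no closed rational one-form $\omega$ satisfies $\omega(\XX)=-\operatorname{div}\XX$.
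\end{lemma}

\begin{proof}
Suppose that $\omega$ is such a form. At a generic point of a non-invariant irreducible curve, choose holomorphic coordinates $(t,w)$ in which $\XX=\partial_t$ and the curve is $t=0$. Write $\omega=\omega_1dt+\omega_2dw$. Then $\omega_1=\omega(\XX)$ is holomorphic, and so is $\partial_t\omega_2=\partial_w\omega_1$. Thus $\omega$ has no pole along that curve.

By Lemma~\ref{lem:curves}, the coefficients of $\omega$ are therefore Laurent polynomials in $\xi$ and $\eta$. Integrating term by term, $\omega$ is a constant combination of $d\xi/\xi$ and $d\eta/\eta$, plus $d\Psi$ for a Laurent polynomial $\Psi$. Since
\[
\operatorname{div}\XX=(\xi+\eta-\kappa)+2(\xi+\ba\eta-1)+1,
\]
there are constants $s_1,s_2$ with
\begin{equation}\label{eq:div}
s_1(\xi+\eta-\kappa)+s_2(\xi+\ba\eta-1)+\XX\Psi=-1 .
\end{equation}
If $\Psi$ is regular at $P$, the left side vanishes there, which is absurd. This settles the case $\kappa\ba\ne1$, in which $P$ lies on neither axis.

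Let $\kappa\ba=1$. Then $P=(0,\kappa)$ and
\[
\XX=(\eta-\kappa)(\xi\partial_\xi+\ba\eta\partial_\eta)+\xi(\xi\partial_\xi+\eta\partial_\eta).
\]
It remains to exclude $\Psi=\sum_{i\ge-n}\Psi_i(\eta)\xi^i$ with $n\ge1$ and $\Psi_{-n}\ne0$. The coefficient of $\xi^{-n}$ in \eqref{eq:div} gives $\ba\eta\Psi_{-n}'=n\Psi_{-n}$. So $\Psi_{-n}=c\,\eta^{n/\ba}$ with $c\ne0$ and $n/\ba$ an integer. Since $\ba>1$, this forces $n\ge2$. The coefficient of $\xi^{1-n}$ then gives
\[
(\eta-\kappa)\{(1-n)\Psi_{1-n}+\ba\eta\Psi_{1-n}'\}+c\,(n/\ba-n)\,\eta^{n/\ba}=0,
\]
which fails at $\eta=\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}(iii)]
Suppose there is a closed form on some interval. After shrinking the interval, the graph is a nonconstant orbit arc of $\XX$ in $\{\xi>0,\eta>0\}$. The Liouvillian relation persists for nearby complex times by analyticity. By Proposition~\ref{prop:singer} and Lemma~\ref{lem:factor}, the arc lies on an irreducible algebraic curve $f=0$. Then $\XX f$ vanishes at infinitely many points of this curve, so $f$ divides $\XX f$. By Lemma~\ref{lem:curves} the curve is an axis, which is impossible.
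\end{proof}

\begin{rem}
Lemma~\ref{lem:curves} needs the standing assumption $\alpha\le r$. For $\kappa=-1$ and $a=1$, the polynomial $(\xi+1)^2-2\eta$ is invariant with cofactor $2(\xi+\eta)$.
\end{rem}

\section{General Freeze Durations and Finite Horizon}\label{sec:gen}
We return to the general model of Section~\ref{sec:model} and take $\alpha=r$. For $s<T$ and $p\in(0,1)$ define
\[
\Lambda_s(K)=\int_{I_s}\frac{G(t)\,dt}{G(t)A(s+t)+K},\qquad
K(s,p)=\inf\{K>0:\Lambda_s(K)\le\log(1/p)\},
\]
and put $K(s,0)=0$. On $(0,\infty)$ the function $\Lambda_s$ is continuous, strictly decreasing and at most $1/(\rho K)$. Hence $K(s,p)$ is finite.

\begin{thm}\label{thm:gen}
Let $\alpha=r$ and $T\in(0,\infty]$, and let the durations have any law on $(0,\infty)$. For $p\in(0,1)$ and $K=K(s,p)$,
\begin{equation}\label{eq:Cgen}
C(s,p)=\int_{I_s}G(t)\log\Bigl(1+\frac{K}{G(t)A(s+t)}\Bigr)dt+K\log p ,
\end{equation}
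and this $K$ maximizes the right side over $[0,\infty)$. The value functions are those of Proposition~\ref{prop:ver}. In the liquid regime it is optimal to consume $X_t/A(t)$ and to hold the smallest maximizer $\pi^*(t)$ of \eqref{eq:zeta}. In a freeze that began at $(s,p)$ it is optimal to consume
\begin{equation}\label{eq:cgen}
c^*_{s+t}=\frac{G(t)}{G(t)A(s+t)+K(s,p)}\,X_{s+t}.
\end{equation}
\end{thm}

The number $K$ is a shadow price of cash, fixed at the onset of the freeze. The agent consumes at nearly the Merton rate $1/A$ while $GA$ is large compared with $K$, and cuts back afterwards. For $T=\infty$ and exponential durations, $\Lambda_s(K)=(\rho/\beta)\log(1+1/(\rho K))$, which returns the formula of LM. For $T=\infty$ and a constant duration $D$, one finds $\rho K=(p-\e^{-\rho D})^+/(1-p)$.

\begin{proof}
For $k=0$, \eqref{eq:pi} gives $\pi_t=p\exp\int_0^tq$. The constraint in \eqref{eq:C} is therefore linear:
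\[
\int_{I_s}q_t\,dt\le\log(1/p).
\]
For $K\ge0$ and $G,A>0$,
\[
\min_{q>0}\{G\psi(Aq)+Kq\}=G\log\Bigl(1+\frac K{GA}\Bigr),
\]
with minimizer $q^K=G/(GA+K)$. This minimum is at most $\sqrt{KG/A}$, which is integrable on $I_s$. Integrating shows that, for every $K\ge0$, the right side of \eqref{eq:Cgen} is a finite lower bound for $C(s,p)$.

If $K(s,p)>0$, the corresponding control $q^K$ meets the constraint with equality. If $K(s,p)=0$, then $q^0$ is feasible by monotone convergence. In both cases the lower bound is attained, which proves \eqref{eq:Cgen} and identifies the minimizer in \eqref{eq:C}.

It remains to check the hypotheses of Proposition~\ref{prop:ver}. The infimum defining $K(s,p)$ may be taken over rationals, so $K$, $q^K$ and $C$ are Borel. As a finite maximum of affine functions of $\log p$, $C(s,\cdot)$ is continuous on $(0,1)$. As $p\to0$ we have $K(s,p)\to0$, so $C(s,p)\to0$. Letting $p\to1$ and then $K\to\infty$ in the lower bound gives $C(s,1-)=\infty$.

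The expression maximized in \eqref{eq:zeta} is thus Borel in $s$, continuous in $\pi\in[0,1)$, and tends to $-\infty$ as $\pi\to1$. Its smallest maximizer therefore exists, is below $1$, and is Borel in $s$.
\end{proof}

\subsection{Cash Crunch on Finite Horizon}
Let $T<\infty$, $\bar F(t)=\e^{-\la_{10}t}$, $\beta=\rho+\la_{10}$ and $\theta=(\mu-r)/\sigma$. The Merton value is $A(t)\log x+\hat h(t)$, where
\[
\hat h'-\rho\hat h+(r+\theta^2/2)A-1-\log A=0,\qquad\hat h(T)=0 .
\]
Theorem~3 of LM describes a single freeze followed by a Merton market through the equation
\begin{equation}\label{eq:pde}
h^1_t-\rho h^1+rA-1+\la_{10}(\hat h-h^1)-\log(A-\pi h^1_\pi)=0 .
\end{equation}

\begin{cor}
Let $C$ be given by \eqref{eq:Cgen}, with $T<\infty$ and exponential durations. Then
\[
h^1(t,\pi)=\hat h(t)-\frac{\theta^2}2\int_t^T\e^{-\beta(u-t)}A(u)\,du-C(t,\pi)
\]
solves \eqref{eq:pde} on $[0,T)\times(0,1)$, with $h^1(T-,\pi)=0$ and $h^1(t,1-)=-\infty$.
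\end{cor}

\begin{proof}
Substituting $K=\e^{\beta t}z$ in Theorem~\ref{thm:gen} gives
\[
\e^{-\beta t}C(t,\pi)=\max_{z\ge0}\Bigl\{\int_t^T\e^{-\beta u}\log\Bigl(1+\frac{z\e^{\beta u}}{A(u)}\Bigr)du+z\log\pi\Bigr\}.
\]
Since $\Lambda_t(0+)=\int_t^Tdu/A(u)=\infty$, the maximizer is positive. It is $C^1$ in $(t,\pi)$ by the implicit function theorem. Differentiating gives $\pi C_\pi=K$ and $C_t=\beta C-\log(1+K/A)$, and \eqref{eq:pde} follows by substitution. The limit as $\pi\to1$ was shown above. The limit as $t\to T$ follows from $K\le(T-t)/\log(1/\pi)$ and $0\le C\le\int_t^T\sqrt{K/A(u)}\,du$.
\end{proof}

\subsection{Uncertain Durations}
The formula also yields, in this model, an exact counterpart of the finding of \cite{APW} mentioned in the Introduction.

\begin{cor}
Let $\alpha=r$ and $T=\infty$. Among all duration laws with a given value of $\E\e^{-\rho D_1}$, the constant duration maximizes $V^0(x)$.
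\end{cor}

\begin{proof}
Let $D$ be the constant duration and $G_0(t)=\e^{-\rho t}1_{\{t<D\}}$. Then $\int_0^\infty G=\int_0^\infty G_0=(1-\E\e^{-\rho D_1})/\rho$. For $K\ge0$ the function $\ell(t)=\log(1+\rho K\e^{\rho t})$ is nondecreasing, so $(G-G_0)(\ell-\ell(D))\ge0$. Using also $G\le\e^{-\rho t}$, we get
\[
\int G\log(1+\rho K/G)\ge\int G\ell\ge\int G_0\ell=\int G_0\log(1+\rho K/G_0).
\]
By Theorem~\ref{thm:gen}, the constant duration minimizes $C$ and hence maximizes $\zeta\ge0$.

Let $m_0=\int_0^\infty\e^{-\rho s}\PP(M_s=0\mid M_0=0)\,ds$ be the weight of $\zeta$ in $V^0$. Adding the discounted times spent in the two regimes gives $m_0+\la_{01}m_0\int G=1/\rho$. So $m_0$ is the same for all the laws considered.
\end{proof}

\section{Conclusion}\label{sec:end}
For logarithmic utility, the assumptions behind the formula of LM play different roles. When $\alpha=r$, neither exponential durations nor an infinite horizon is needed, because the cash constraint is linear in the consumption-wealth ratio. When $\alpha<r$, the infinite-horizon problem with exponential durations is solved by monotone iteration, but it has a closed form only at $\alpha=r-\rho-\la_{10}$. We have not classified the closed forms for power utility or for $\alpha>r$. Nor have we solved \eqref{eq:C} when $\alpha<r$ is combined with general durations or a finite horizon.

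\appendix
\section*{Proof of Proposition \ref{prop:ver}}
\begin{proof}
\emph{Step 1: an identity for the utility.} Fix an admissible strategy. Put $Q_t=\int_0^tq_s\,ds$ and $\tilde c=q\e^{-Q}$. By It\^o's formula, $\log c_t=\log x+Y_t+\log\tilde c_t$, where $Y_t$ is the sum of
\[
\int_0^t\bigl\{r+1_{\{M_s=0\}}R(\pi_s)-1_{\{M_s=1\}}k\pi_s\bigr\}\,ds
\]
and a martingale with second moment $O(t)$. The integrand is bounded. Hence $\E\int_0^T\e^{-\rho t}|Y_t|\,dt<\infty$, and $\e^{-\rho t}\log\tilde c_t$ is integrable too. For $t<T$, integration by parts gives
\begin{equation}\label{eq:ibp}
\int_0^t\e^{-\rho s}\log\tilde c_s\,ds=-\int_0^t\e^{-\rho s}\{1+\log A+\psi(Aq)\}\,ds+\e^{-\rho t}A(t)Q_t .
\end{equation}

To control the last term, note that $\int_t^T\tilde c_s\,ds\le\e^{-Q_t}$. Apply $\log u\le u-1$ to $u=\tilde c_s\e^{Q_t}A(t)\e^{\rho(s-t)}$ and integrate against $\e^{-\rho s}ds$ on $(t,T)$. This gives
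\[
0\le\e^{-\rho t}A(t)Q_t\le-\int_t^T\e^{-\rho s}\{\log\tilde c_s+\log A(t)\}\,ds,
\]
and the right side tends to zero almost surely as $t\uparrow T$. Passing to the limit in \eqref{eq:ibp} and applying Fubini's theorem to $Y$, we find that the expected utility is
\begin{equation}\label{eq:util}
V^c(x)+\E\int_0^T\e^{-\rho t}\bigl\{1_{\{M_t=0\}}AR(\pi)-\psi(Aq)-1_{\{M_t=1\}}kA\pi\bigr\}\,dt .
\end{equation}

\emph{Step 2: the upper bound.} Let $\mathcal G_n$ be generated by all of $W$ and by the history of $M$ up to $\tau_n$. Then $D_n$ is independent of $\mathcal G_n$. No further information about $M$ arrives until the freeze ends. By predictability, $q_{\tau_n+t}=q^n_t$ for $0<t\le D_n$, where $q^n$ is $\mathcal G_n\otimes\mathcal B(\mathbb R_+)$-measurable.

Take a rational $t$ with $\bar F(t)>0$. The event that $\tau_n+t<T$ and $q^n$ is infeasible on $[0,t]$ is independent of $\{D_n>t\}$ and almost surely disjoint from it. It is therefore null. So $q^n$ is almost surely feasible in \eqref{eq:C} on $\{\tau_n<T\}$, and on this event
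\[
\E\Bigl[\int_{\tau_n}^{(\tau_n+D_n)\wedge T}\e^{-\rho t}\{\psi(Aq)+kA\pi\}\,dt\Bigm|\mathcal G_n\Bigr]\ge\e^{-\rho\tau_n}C(\tau_n,g(\pi_{\tau_n})).
\]
Sum over $n$, use that $N$ has intensity $\la_{01}1_{\{M_{t-}=0\}}$, and discard $\psi\ge0$ in the liquid regime. For $M_0=0$ this bounds \eqref{eq:util} by
\[
V^c(x)+\E\int_0^T\e^{-\rho t}1_{\{M_t=0\}}\bigl\{A(t)R(\pi_t)-\la_{01}C(t,g(\pi_t))\bigr\}\,dt,
\]
and the expression in braces is at most $\zeta(t)$. If $M_0=1$, the initial freeze subtracts at least a further $C(0,\pi)$.

\emph{Step 3: attainment.} For the proposed strategy every inequality in Step 2 is an equality, so only admissibility needs checking. In a freeze with $p>0$, feasibility gives $\int_0^tq\le\log(1/p)+kt$, and at all other times $q=1/A$ almost everywhere. Hence $X>0$ on $[0,T)$.

Taking $\pi=0$ in \eqref{eq:zeta} shows that $\zeta\ge0$, so $C(s,g(\pi^*(s)))$ is bounded. It follows that $\E\int_0^T\e^{-\rho t}\psi(Aq)\,dt<\infty$. Now $u+|\log u|$ is bounded by a constant times $1+\psi(u)$, and $\int_0^T\e^{-\rho t}Q_t\,dt=\int_0^T\e^{-\rho t}Aq\,dt$. Therefore $\e^{-\rho t}\log\tilde c_t$ is integrable, and so is $\e^{-\rho t}\log c_t$.
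\end{proof}

\section*{Proof of Lemma \ref{lem:local}}
\begin{proof}
Diagonalize the linear part at $P_0$ and look for an invariant graph, given by a formal power series, tangent to the $\nu_i$-eigendirection. Its coefficient of order $n\ge2$ is determined from the earlier ones by division by $n\nu_i-\nu_j$, where $j\ne i$. These numbers are nonzero for $i=2$, and also for $i=1$ when $\nu_1\le0$.

Choose formal coordinates $(u,w)$ in which $u=0$ is the invariant curve tangent to the $\nu_2$-direction. If $\nu_1\le0$, let $w=0$ be the other invariant curve. Then $\XX u/u$ is a power series with constant term $\nu_1$. If $\nu_1\le0$, then $\XX w/w$ is a power series with constant term $\nu_2$.

Suppose that a power series $\phi$ satisfies $\XX\phi=J_\phi\phi$ and that $\phi(0,w)$ has finite order $n$. Restricting to $u=0$ and comparing lowest terms gives $J_\phi(P_0)=n\nu_2$. A square-free polynomial remains square-free as a formal power series, so $f=u^\epsilon\phi$ with $\epsilon\in\{0,1\}$ and $u\nmid\phi$. Cofactors add under multiplication, which proves (a).

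If $\nu_1\le0$, write $f=u^\epsilon w^{\epsilon'}\phi$ with $\phi$ divisible by neither coordinate. Restricting to each curve gives $J_\phi(P_0)=n\nu_2=n'\nu_1$ with integers $n,n'\ge0$. Since $\nu_1\le0<\nu_2$, we must have $n=0$. So $\phi$ is a unit and $J_\phi(P_0)=0$, which proves (b).
\end{proof}

\end{document}
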